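# Shifted Gates Give a Short Proof That Selective State-Space Models Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models multiply their memory by gates that depend on the current token. Maruyama (2026) proved that one clocked diagonal layer of this kind, with strictly contractive gates and a linear readout, uniformly approximates every continuous causal map on a compact domain and finite horizon, with an explicit width. We give a shorter proof of the whole theorem that uses only compactness and uniform continuity. The key observation is that adding a positive constant to every member of a partition of unity does not change its linear span. The scan can therefore use strictly positive gates while the readout recovers, exactly, weights that vanish away from the input. No tail has to be estimated, and the error analysis becomes a single convex combination. The same argument keeps all gates in $[1/3,2/3]$ and, for a net of $M$ points and horizon $T$, lowers the required width from $M+\dots+M^T$ to $M^T$.

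## 1 Introduction

A state-space model (SSM) summarizes a sequence in a state that is updated once per token. In selective SSMs such as Mamba (Gu and Dao, 2024), the token also sets the coefficients of the update. Maruyama (2026, Theorem 3.1) showed that this suffices for universal approximation on a finite horizon, even if the transition is diagonal, every gate lies in $(0,1)$, and the readout matrix depends only on the time step.

That proof writes the output as a weighted average of sampled target values and uses the one-token averaging weights as gates. These two roles conflict. A weight should vanish when its sample is far from the input, but a gate may never vanish. The original proof settles the conflict with Gaussian weights. It must then bound their tails, tune a bandwidth, and control the contribution of distant samples by a union bound.

We remove the conflict. Since the readout is linear, the gates only have to *span* the weights. If $p_1,\dots,p_M$ are nonnegative and sum to one, then the functions $(1+p_j)/3$ are valid gates with the same span. This observation has two consequences:

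- It gives a self-contained proof of the full theorem, width statement included, with one estimate and no appeal to a density theorem.
- It shows, with no further work, that width $M^T$ suffices and that the gates can stay in any prescribed nondegenerate subinterval of $(0,1)$.

Section 2 fixes the model, and Section 3 contains the proof. Section 4 compares it with earlier arguments and identifies the borrowed ideas.

## 2 Selective state-space scans

### 2.1 Causal maps and nets

Let $X\subset\mathbb R^d$ be compact, and let $T,m\ge1$ be integers. We take $X$ nonempty, since otherwise there is nothing to approximate. Norms are Euclidean, $x_{1:t}=(x_1,\dots,x_t)$, and $[M]=\{1,\dots,M\}$.

A *continuous causal map* $F$ is a list of continuous functions $F_t:X^t\to\mathbb R^m$ for $1\le t\le T$. An *$r$-net* is a list $\xi_1,\dots,\xi_M\in X$ such that each point of $X$ is at distance at most $r$ from some $\xi_j$. By compactness, one exists for every $r>0$.

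### 2.2 Clocked diagonal selective SSMs

The following is Definition 2.1 of Maruyama (2026). The clock there takes only $T$ values, so we write it as a subscript.

**Definition 2.1 (Clocked diagonal selective SSM).** A model of width $N$ consists of continuous maps
$$\lambda_t:X\to(0,1)^N,\qquad b_t:X\to\mathbb R^N,\qquad C_t:X\to\mathbb R^{m\times N}\qquad(1\le t\le T).$$
On input $x_{1:T}$, its states and outputs are
$$h_0=0,\qquad h_t=\lambda_t(x_t)\odot h_{t-1}+b_t(x_t),\qquad \widehat y_t=C_t(x_t)\,h_t,\tag{1}$$
where $\odot$ is the coordinatewise product. The coordinates of $\lambda_t$ are the *gates*. The readout is *clock-only* if each $C_t$ is a constant matrix.

## 3 Universal approximation by shifted gates

### 3.1 Main theorem

**Theorem 3.1 (Universal approximation).** *Let $F$ be a continuous causal map and let $\varepsilon>0$. For every sufficiently small $r>0$, every $r$-net $\xi_1,\dots,\xi_M$ of $X$, and every integer $N\ge M^T$, there is a clocked diagonal selective SSM of width $N$, with gates in $[1/3,2/3]$ and a clock-only readout, such that*
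$$\sup_{x_{1:T}\in X^T}\ \max_{1\le t\le T}\ \|\widehat y_t-F_t(x_{1:t})\|<\varepsilon.$$

Taking $N=\sum_{\ell=1}^T M^\ell$ gives Theorem 3.1 of Maruyama (2026) in full.

*Proof.* The finitely many $F_t$ are uniformly continuous, so there is $\delta>0$ such that, for all $t\le T$ and $x_{1:t},z_{1:t}\in X^t$,
$$\max_{s\le t}\|x_s-z_s\|<\delta\quad\Longrightarrow\quad\|F_t(x_{1:t})-F_t(z_{1:t})\|\le\varepsilon/2.\tag{2}$$
Let $r<\delta$. It suffices to treat $N=M^T$, since further coordinates can be given gate $1/2$, zero input, and zero readout.

**(i) A local average.** For $j\in[M]$, put
$$w_j(x)=\max\{0,\ \delta-\|x-\xi_j\|\},\qquad p_j=\frac{w_j}{w_1+\dots+w_M}.$$
The denominator is positive on $X$ because $r<\delta$. Thus the $p_j$ are continuous, nonnegative, and sum to one. Define
$$Q_t(x_{1:t})=\sum_{j_1,\dots,j_t\in[M]}F_t(\xi_{j_1},\dots,\xi_{j_t})\ p_{j_1}(x_1)\cdots p_{j_t}(x_t).\tag{3}$$
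The product weights are nonnegative and sum to one, and a weight is nonzero only if $\|x_s-\xi_{j_s}\|<\delta$ for all $s\le t$. By (2), $Q_t(x_{1:t})$ is a convex combination of vectors within $\varepsilon/2$ of $F_t(x_{1:t})$. Hence
$$\|Q_t(x_{1:t})-F_t(x_{1:t})\|\le\varepsilon/2.\tag{4}$$

**(ii) The scan.** Let $g_j=(1+p_j)/3$, which takes values in $[1/3,2/3]$. Index the state coordinates by words $k=(k_1,\dots,k_T)\in[M]^T$, and set
$$\lambda_t^k=g_{k_t}\ \ (1\le t\le T),\qquad b_1^k=g_{k_1},\qquad b_t^k=0\ \ (2\le t\le T).$$
Then (1) reads $h_1^k=g_{k_1}(x_1)$ and $h_t^k=g_{k_t}(x_t)\,h_{t-1}^k$ for $t\ge2$. So, for every $t\le T$,
$$h_t^k=g_{k_1}(x_1)\cdots g_{k_t}(x_t).\tag{5}$$

**(iii) The readout.** Since $g_1+\dots+g_M=(M+1)/3$, we have
$$p_j=3g_j-1=3g_j-\frac{3}{M+1}\,(g_1+\dots+g_M).\tag{6}$$
Substitute the last expression into (3) and expand. This writes $Q_t$ as a linear combination, with constant coefficients in $\mathbb R^m$, of the products $g_{k_1}(x_1)\cdots g_{k_t}(x_t)$. By (5), each such product is the coordinate of $h_t$ indexed by $(k_1,\dots,k_t,1,\dots,1)$. Therefore $Q_t(x_{1:t})=C_th_t$ for a constant matrix $C_t$. With this readout, (4) bounds the error by $\varepsilon/2<\varepsilon$ for all inputs and times. $\square$

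### 3.2 Why the gate constraint costs no width

The proof is complete, and the rest of the paper is commentary.

Undoing an additive shift normally requires a constant feature in addition to the shifted ones. Adding such a feature at each position would raise the width to $(M+1)^T$. Here none is needed, because the gates already sum to a nonzero constant.

The numbers $1/3$ and $2/3$ play no special role. Given $0<\alpha<\beta<1$, the gates $g_j=\alpha+(\beta-\alpha)p_j$ take values in $[\alpha,\beta]$ and sum to $(M-1)\alpha+\beta>0$. Identity (6) becomes
$$p_j=\frac1{\beta-\alpha}\left(g_j-\frac{\alpha}{(M-1)\alpha+\beta}\sum_{i=1}^M g_i\right).\tag{7}$$
The proof is otherwise unchanged, with gate $\alpha$ on unused coordinates. Thus an arbitrarily narrow range of gate values gives the same width and accuracy.

### 3.3 Resource bounds

The original proof chooses a $\delta$ satisfying (2) and then a $\delta/2$-net. That same net is admissible above, so the simplification does not enlarge $M$. The width falls to $M^T$ because the same coordinates serve every output time.

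The readout is explicit. Write (6) as $p_j=\sum_iA_{ji}g_i$, where $A_{ji}=3\cdot\mathbf 1_{\{i=j\}}-3/(M+1)$. The column of $C_t$ indexed by $(k_1,\dots,k_t,1,\dots,1)$ is
$$\sum_{j_1,\dots,j_t\in[M]}F_t(\xi_{j_1},\dots,\xi_{j_t})\,A_{j_1k_1}\cdots A_{j_tk_t},\tag{8}$$
and all other columns are zero. Since $\sum_j|A_{ji}|=3(2M-1)/(M+1)<6$, each column has norm at most $6^t\sup\|F_t\|$.

These columns can be larger than those of the original construction, which are sampled target values. The theorem does not restrict their size, and the difference can be made as small as desired. For a fixed net, the coefficient matrix in (7) tends to the identity as $\alpha\to0$ and $\beta\to1$. The columns (8) then tend to the sampled values, while the output remains exactly $Q_t$.

## 4 Relation to existing universal approximation proofs

**The original proof.** The only proof of this theorem that we know in the literature is that of Maruyama (2026). The model and the theorem are due to that paper. So are the use of an average of the form (3) for this model and the idea of building products inside the scan as in (5). We invoke none of its results. The two arguments differ as follows.

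| | Maruyama (2026) | Section 3.1 |
|---|---|---|
| Weights | Normalized Gaussians | Normalized tents |
| Constants besides $\delta$ and the net | A bound on $F$ and a tuned bandwidth | None |
| Error analysis | Pointwise tail bound, summed tail bound, union bound over time, split into good and bad tuples | One convex combination |
| Strict contraction | Gaussian positivity and $M\ge2$ | A shift, undone by (6) |
| State | A block for each output time, with gates defined by cases | One block with one gate formula |
| Required width | $M+\dots+M^T$ | $M^T$ |

**Stone–Weierstrass arguments.** Universality of state-affine systems on finite horizons goes back to Fliess and Normand-Cyrot (1980). The standard tool in this area is the Stone–Weierstrass theorem. Grigoryeva and Ortega (2018) use it for fading-memory filters, and it underlies the analysis of continuous-time selective SSMs by Muca Cirone et al. (2024).

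That route also applies here, since products of continuous $(0,1)$-valued functions of the individual tokens span an algebra that contains the constants and separates points. However, it leaves the approximation step to the cited theorem, and it does not tie the width to a net chosen from the target's modulus of continuity. It also still needs the product recurrence of step (ii). Steps (i) and (iii) replace the Stone–Weierstrass theorem and the check of its hypotheses, and they supply the width.

**Classical ingredients.** Step (i) is the classical partition-of-unity approximation on a product of compact spaces, which goes back to Dieudonné (1937). Its weights take the value zero, so they cannot themselves serve as gates. Linear readouts of products of local features also appear in the arithmetic circuits of Cohen et al. (2016). Mixing a probability vector with the uniform one and then inverting the mixture linearly is the algebra of randomized response (Warner, 1965). Our contribution is to use this inversion to separate the gates from the averaging weights. The classical local average then becomes the exact output of a strictly contractive scan with a single block of $M^T$ coordinates.

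## 5 Conclusion

Universality of clocked diagonal selective SSMs follows from three elementary facts. An average of nearby values approximates a continuous function, a selective scan multiplies its gates, and shifting a partition of unity by a positive constant preserves its span. The third fact makes strict contraction a matter of linear algebra and removes every tail estimate from the proof. As in the original theorem, the width is exponential in the horizon and the selectors are general continuous functions.
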